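# The cost of evidence-driven state merging: a nearly cubic algorithm and a matching lower bound under SETH

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grammatical inference; DFA; State merging; EDSM; Fine-grained complexity

**Abstract.** We study how fast the output of EDSM can be computed from a prefix tree with $N$ states. For a fixed alphabet and either of the two usual scores, time $O(N^3\log N)$ suffices. Under the Strong Exponential Time Hypothesis (SETH), time $O(N^{3-\varepsilon})$ does not suffice for any $\varepsilon>0$. The lower bound holds for binary strings of polylogarithmic length that are correctly labelled by one six-state DFA, and it persists when the input is required to contain any given finite sample of that DFA. We also construct a data-independent merging order whose exponent on strings of polylogarithmic length is three under SETH.

## 1. Introduction

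A state merging algorithm infers a deterministic finite automaton (DFA) by arranging the examples in a tree and identifying states for as long as the labels allow it. The algorithms of Oncina and García [1] and Lang [2] try the merges in a fixed order. The EDSM algorithm of Lang, Pearlmutter and Price [3] scores every possible merge and performs the best one. This is expensive. On a tree with $N$ states, a direct implementation makes up to $N$ rounds of about $N^2$ trial merges, each of which may visit $N$ states. The usual remedies, windows and the Blue Fringe strategy, discard candidates and can change the result [3,4].

Vilar [5] describes these methods as instances of one generic algorithm, parameterized by a function `chooseMerge` that may select any two compatible states. He shows that every fixed enumeration of pairs of strings gives a convergent algorithm, and he argues that EDSM does not converge. He also remarks that the generic algorithm lacks a data structure to avoid repeated work, and he leaves computational costs for future study. We determine, under SETH and up to factors $N^{o(1)}$, how much any data structure can save for EDSM.

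### 1.1. An example of a cascade of merges

Take three states $g_0,g_1,g_2$, where $g_1$ has no outgoing transitions. Merging $g_0$ with $g_1$ has no further consequences, and neither does merging $g_1$ with $g_2$. Doing both identifies $g_0$ with $g_2$, and therefore identifies their successors. The three states act as a conjunction. Transitivity is used in a similar way in the proof that unification is P-complete [6].

Now arrange such gates in levels, two per level, with each gate supplying one input to both gates of the next level. Firing one gate affects only a few states. Firing both gates of a level starts a cascade through all the remaining levels.

EDSM examines one pair at a time, so it gives a low score to every pair inside this arrangement. It can therefore be led, by small amounts of evidence, to assemble the arrangement without disturbing it. Afterwards, quadratically many pairs will be able to start long cascades, and EDSM must find out whether any of these is free of conflicts.

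### 1.2. Why a conditional lower bound?

The NP-hardness of finding a smallest consistent automaton [7] says nothing about the cost of a polynomial heuristic. The standard tool for such questions is SETH [8], usually applied through the orthogonal vectors problem [9,10]. It has given tight bounds for other questions about automata, such as the recognition of Wheeler languages [11].

In those reductions the automaton is part of the input. Here the input is a tree, and the learner must be made to build the hard automaton itself. We know of no earlier superlinear lower bound, conditional or not, for computing the output of EDSM.

### 1.3. The relationship of cost with convergence

If an algorithm has a characteristic sample for a language, its output on every larger sample is known in advance. For data-dependent algorithms, additional examples can redirect the merges. This is behind the exponential characteristic sets discussed by de la Higuera, Oncina and Vidal [12] and the argument against EDSM in [5, Section 5.8]. We borrow from them the idea of adding strings to make a chosen merge win.

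Our lower bound is a computational strengthening of non-convergence. For one fixed language, no finite sample makes the output of EDSM easier to predict, by any polynomial factor, than it is on arbitrary inputs.

### 1.4. Objective of the paper

Theorem 2 implements EDSM in time $O(N^3\log N)$ over a fixed alphabet. Theorem 9, the main result, shows under SETH that the exponent cannot be lowered, however ties are broken and even if only the labels of some test strings are requested. Theorem 11 obtains the same exponent, under SETH and for strings of polylogarithmic length, for one of the data-independent algorithms admitted in [5]. Proposition 12 shows that no such bound covers every run of the generic algorithm.

## 2. Basic concepts

Logarithms are binary and running times refer to a word RAM. Samples are over $\Sigma=\{a,b\}$, except in Section 3, where any fixed alphabet is allowed. The empty string is $\lambda$.

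### 2.1. Partial automata and merges

A *partial automaton* has a finite set of states, an initial state, a partial transition function, and a partial labelling of the states with $0$ and $1$. We write $x\cdot w$ for the state reached from $x$ with the string $w$, when $w$ can be read from $x$.

A *congruence* is an equivalence on the states such that $x\sim y$ implies $x\cdot\sigma\sim y\cdot\sigma$ for every letter $\sigma$ that can be read from both. It is *consistent* if no class contains both labels. Let $\theta(x,y)$ be the least congruence containing $(x,y)$. Two distinct states are *mergeable* if $\theta(x,y)$ is consistent. Their *direct merge* is then the quotient by $\theta(x,y)$, which is the minimal merge identifying them [5, Section 4].

If a string leads from $x$ and $y$ to different labels, they are not mergeable. States that are not mergeable remain so after other merges.

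Two scores are in use. The *state score* of a merge is the decrease in the number of states [5]. The *label score* is the decrease in the number of labelled states [3], and it never exceeds the state score. An *evidence score* is any score that always lies between these two, inclusive.

Let $U$ be the set of states reachable from $x$. We say that $x$ *roots a pendant tree* of size $|U|$ if every state of $U$ is reached from $x$ by exactly one string, and every transition entering $U$ from outside ends in $x$.

**Lemma 1.** *If $x$ roots a pendant tree of size $k$, every direct merge of $x$ with another state has state score at most $k$.*

**Proof.** Let $y$ be the other state. If $y\in U$, then $y$ roots a smaller pendant tree that does not contain $x$, and we exchange their roles. So assume $y\notin U$.

Delete $U$, redirect to $y$ the transitions that entered $x$, and send all undefined transitions to a new sink. Map each state outside $U$ to itself, and map $x\cdot w$ to the state $y\cdot w$ of the new automaton. This map commutes with transitions, so its kernel is a congruence containing $(x,y)$. It is injective outside $U$. Hence $\theta(x,y)$ has at least as many classes as there are states outside $U$. □

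### 2.2. Samples and algorithms

A *sample* is a finite set of labelled strings. It is a sample *of* $L$ if its strings are labelled $1$ exactly when they belong to $L$. Its *prefix tree acceptor* (PTA) has the prefixes of those strings as states, and only the strings of the sample are labelled. Throughout, $N$ is the number of states of the PTA.

The generic algorithm starts from the PTA and performs direct merges until no two states are mergeable. In a *run of EDSM*, each merge has maximum score among all mergeable pairs, and ties are resolved arbitrarily.

A *data-independent algorithm* [5, Section 5.6] is given by a sequence $P$ containing every pair of strings. At each step it takes the first pair of $P$ whose strings can be read from the initial state and lead to mergeable states.

The *prediction problem* for one of these algorithms has as input a sample and a list of test strings. The answer is one bit per test string. There must be a run whose final automaton agrees with these bits on all the test strings that it labels. Computing the final automaton, or any DFA that agrees with its labels, is enough to answer.

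An input is *short* if it has at most $N$ test strings and all its strings have length at most $\log^5N$. The total length of a short input is $O(N\log^5N)$, so our exponents for short inputs are the same when measured by total length.

### 2.3. Orthogonal vectors

An instance of 3-OV consists of vectors $\alpha_i,\beta_j,\gamma_l\in\{0,1\}^d$, with $1\le i,j,l\le n$. Call $(i,j)$ *good* if there is an $l$ such that $\alpha_i[c]\,\beta_j[c]\,\gamma_l[c]=0$ for every coordinate $c$. The question is whether a good pair exists.

SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. We use only the following consequence, obtained from the reduction of Williams [9] and the sparsification lemma [13] (see [10]):

> If SETH holds, then for every $\varepsilon>0$ there is a constant $c_0$ such that 3-OV with $d\le c_0\log n$ cannot be solved in time $O(n^{3-\varepsilon})$.

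By repeating vectors and adding coordinates, we may restrict attention to instances with
$$n=2^s,\qquad d=s^2,\qquad s\ge2,$$
in which some coordinate is $1$ in every $\alpha_i$ and $\beta_j$, and $0$ in every $\gamma_l$.

## 3. Maintaining the scores

The congruence associated with a candidate pair only grows during a run. It can therefore be updated instead of recomputed, using the classical procedure for congruence closure [14,15].

**Theorem 2.** *Over a fixed alphabet, the mergeability and both scores of all pairs of states can be maintained during any run of the generic algorithm in total time $O(N^3\log N)$ and space $O(N^3)$. A run of EDSM with the state score or the label score can be computed within the same bounds.*

**Proof.** A *closure structure* is a union–find partition of the states of the PTA. Each class records the labels of its members and, for each letter, the successor of one member that has such a transition, if there is one. The structure also counts its classes and its labelled classes, and records whether some class contains both labels.

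To insert a pair, put it in a queue and process the queue until it is empty. A pair lying in one class is discarded. Otherwise its two classes are united, and for each letter on which both record a successor, the pair of successors is queued.

Every queued pair belongs to the congruence generated by the inserted pairs. Moreover, the successors of the members of a class are always connected to the recorded successor through unions that are done or queued. So the partition equals the generated congruence whenever the queue is empty. There are fewer than $N$ unions in the whole life of the structure, each queuing at most $|\Sigma|$ pairs. Thus $N$ insertions cost $O(N\log N)$ in total.

Keep one structure $\mathcal D$, initially trivial. For each pair $x,y$ of states of the PTA, keep a structure $\mathcal D_{xy}$ initialized by inserting $(x,y)$. When the algorithm chooses a merge, insert representatives of its two states in all the structures.

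The congruences of the current automaton correspond to the congruences of the PTA that contain $\mathcal D$. Hence $\mathcal D_{xy}$ represents the direct merge of the current classes of $x$ and $y$. Its scores are the differences between the counters of $\mathcal D$ and $\mathcal D_{xy}$. There are $O(N^2)$ structures and fewer than $N$ rounds, and scanning for the best score costs $O(N^2)$ per round. □

## 4. Networks

Fix an instance of 3-OV. A *network* is an unlabelled partial automaton over $\Gamma=\{0,1,\dots,d\}$ in which each state has a *signature* in $\{0,1,\bot\}^h$. Two states *clash* if, in some position, one signature has $0$ and the other has $1$.

### 4.1. The network of an instance

The network $G$ has the following states:

- *Selectors* $p_i,q_j$, for $1\le i,j\le n$.
- *Relays* $p_i^r,q_j^r$, for $1\le i,j\le n$ and $r\in\{0,1\}$.
- States $g(c,l,r,e)$, for $1\le c\le d$, $0\le l\le n$, $r\in\{0,1\}$ and $e\in\{0,1,2\}$. The three states with given $(c,l,r)$ form a *gate*. Those with $e=0,2$ are its *ends*.
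- *Chain states* $z_0,\dots,z_n$.
- *Address states*, which are the internal nodes of a balanced binary tree, over the letters $0$ and $1$, whose leaves are all the preceding states.

The address tree depends only on $s$, and its root is the initial state. The other transitions are, for $r,\sigma\in\{0,1\}$:

$$p_i\cdot r=p_i^r,\qquad q_j\cdot r=q_j^r;\tag{1}$$

$$p_i^r\cdot c=g(c,0,r,0)\ \text{ if }\alpha_i[c]=1,\qquad q_j^r\cdot c=g(c,0,r,2)\ \text{ if }\beta_j[c]=1;\tag{2}$$

$$g(c,l,r,0)\cdot\sigma=g(c,l+1,\sigma,r),\qquad g(c,l,r,2)\cdot\sigma=g(c,l+1,\sigma,r+1)\quad\text{if }l<n;\tag{3}$$

$$g(c,l,0,0)\cdot2=z_{l-1},\qquad g(c,l,0,2)\cdot2=z_l\quad\text{if }l\ge1\text{ and }\gamma_l[c]=1.\tag{4}$$

Signatures have three fields, of total length $h=O(s)$. The first is the binary code of a colour. There is one colour for the selectors, one for the relays with each value of $r$, one for each gate, one for the chain, and one for each address state.

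The second field holds the $s$ bits of $i-1$ in $p_i$ and $p_i^r$, the string $0^s$ in $z_0$, and $1^s$ in $z_n$. The third holds the $s$ bits of $j-1$ in $q_j$ and $q_j^r$. All remaining positions hold $\bot$.

Thus the pairs of distinct states that do not clash are exactly the pairs $\{p_i,q_j\}$, the pairs $\{p_i^r,q_j^r\}$, the pairs inside a gate, and the pairs of chain states other than $\{z_0,z_n\}$.

**Lemma 3.**

1. *If $(i,j)$ is not good, every congruence of $G$ containing $(p_i^0,q_j^0)$ and $(p_i^1,q_j^1)$ contains $(z_0,z_n)$.*
2. *If $(i,j)$ is good, no class of $\theta(p_i,q_j)$ contains two clashing states, and the quotient has at most $|G|-n$ states.*
3. *Let $u\ne v$ be states that do not clash and are not selectors. At most $3d+1$ strings $w$ can be read from both, and the states $u\cdot w$, $v\cdot w$ obtained from these strings are all distinct.*

**Proof.** Call $c$ *active* if $\alpha_i[c]=\beta_j[c]=1$. Take a congruence containing both pairs of relays, and an active $c$. By (2), it joins the two ends of each gate $(c,0,r)$.

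Suppose that it joins the ends of each gate $(c,l,r)$, with $l<n$. By (3), the gate with $r=0$ joins positions $0$ and $1$ of each gate $(c,l+1,\sigma)$, and the gate with $r=1$ joins positions $1$ and $2$. By induction, each gate $(c,l,r)$ with $l\ge1$ lies in one class. By (4), $z_{l-1}$ is joined to $z_l$ whenever $\gamma_l$ has a $1$ in an active coordinate. If $(i,j)$ is not good, this happens for every $l$, which proves the first part.

Conversely, consider the equivalence generated by $(p_i,q_j)$, the two pairs of relays, and the identifications just listed. It is closed under (1)–(4), so it equals $\theta(p_i,q_j)$. Its classes on the chain are intervals. If $(i,j)$ is good, some link of the chain is missing, so $z_0$ and $z_n$ are separate and no class contains a clash. There is an active coordinate, by the convention of Section 2.3, so at least $n$ gates collapse. This proves the second part.

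For the third part, note that chain states and middle states of gates have no transitions, and that each pair of targets in (3) includes a middle state. So from a pair containing a chain state or a middle state, only $\lambda$ can be read. From the two ends of a gate, at most $\lambda,0,1,2$ can be read. From $p_i^r,q_j^r$, the common strings are $\lambda$ and $c,\ c0,\ c1$ for active $c$. In each case, (2)–(4) show that the states reached are distinct. □

### 4.2. Stages

Redirect each transition in (1)–(4) to a new copy of its target, with the same signature and no outgoing transitions. We call these copies *ports*. The result is a tree $T$ with $O(nd)$ states and depth $O(s)$. Let $\pi:T\to G$ send each port to its original and fix the other states.

A *stage* is a quotient $H$ of $T$ that identifies only states with the same image under $\pi$. In each fibre of $\pi$ only the original can have transitions, so every such quotient is a network. The induced map, also written $\pi:H\to G$, commutes with transitions. Both $T$ and $G$ are stages.

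The relays $p_i^1,q_j^1$ and their ports are *light*. All other states are *heavy*. A stage is *orderly* if either no light states have been identified, or every heavy fibre has been reduced to one state.

A pair $(i,j)$ is *armed* in $H$ if the ports of $p_i^1$ and $q_j^1$ have both been identified with their originals. If $H$ is orderly and $(i,j)$ is armed, the part of $H$ reachable from $p_i$ and $q_j$ is the same as in $G$.

### 4.3. Encoding with two letters

Give the states of $G$ distinct *keys* in $\Sigma^\kappa$, with $\kappa=O(s)$. Put
$$m=d+h+5,\qquad B=m+2\kappa+3,$$
and take an integer $W>(3d+3)B$ with $W=O(s^4)$.

For a stage $H$, the partial automaton $E(H)$ over $\Sigma$ has one *block* for each state $v$ of $H$, built as follows.

- The *spine* is a path $v[0],\dots,v[m]$ of $a$-transitions. We call $v[0]$ the *head*, and $v[0],\dots,v[d+2]$ the *forks*.
- The states $v[0],\dots,v[d+3]$ are labelled $0$, and $v[d+4]$ is labelled $1$. The next $h$ states carry the signature of $v$, with $\bot$ meaning no label. The state $v[m]$ is labelled $1$.
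- From each of $v[0]$ and $v[1]$, a $b$-transition enters a separate *tail*. This is a path spelling the key of $\pi(v)$, followed by $a^{3W}$ if $v$ is heavy and by $a^{2W}$ if $v$ is light. All its states are labelled $1$.
- If $v\cdot\sigma$ is defined, for $\sigma\in\Gamma$, there is a $b$-transition from $v[\sigma+2]$ to the head of $v\cdot\sigma$.

A heavy block has $6W+B$ states, and a light block has $4W+B$. The initial state of $E(H)$ is the head of the initial state of $H$.

The automaton $E(T)$ is a tree with $O(ns^6)$ states and depth $O(s^4)$. Let $Y_0$ and $Y_1$ be the sets of strings that it labels $0$ and $1$. All its leaves are labelled, so it is the PTA of these strings.

A partial automaton *hosts* $E(H)$ if it contains $E(H)$, no transition leaves $E(H)$, and every transition entering $E(H)$ ends in its initial state. A *link* is a pair of heads $u[0],v[0]$ with $u\ne v$ and $\pi(u)=\pi(v)$. It is heavy or light according to $u$.

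**Lemma 4.** *In an automaton hosting $E(H)$, the following hold.*

1. *Every link $u[0],v[0]$ is mergeable. Its merge replaces $E(H)$ by $E(H')$, where $H'$ identifies $u$ and $v$. Its evidence score is at least $6W$ if it is heavy, and lies in $[4W,5W)$ if it is light.*
2. *If $H$ is orderly, $(i,j)$ is armed, $k\le2$, and $p_i[k],q_j[k]$ are mergeable, then $(i,j)$ is good.*
3. *If $H=G$ and $(i,j)$ is good, then $p_i[0],q_j[0]$ are mergeable, with label score at least $n$.*

**Proof.** The two blocks of a link are identical, and at most one has transitions to other blocks. The merge superposes them and does nothing else. The bounds follow because tails are labelled and $B<W$.

For the other parts, observe that a congruence of $E(H)$, restricted to the heads, gives a congruence of $H$.

In the second part, this restriction contains both pairs of relays, since their transitions leave positions $2$ and $3$ of the spines. The part of $H$ reachable from $p_i,q_j$ is as in $G$. If $(i,j)$ were not good, Lemma 3 would join the heads of $z_0$ and $z_n$, whose spines carry conflicting labels.

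For the third part, lift the congruence $\theta(p_i,q_j)$ of $G$ as follows. Whenever it relates $u$ and $v$, relate $u[k]$ to $v[k]$ for all $k$. Also relate $u[k]\cdot bw$ to $v[k]\cdot bw$ for $k\in\{0,1\}$, when both exist. This is a congruence. It is consistent because related signatures do not clash and all tail labels are $1$. So the two heads are mergeable. The restriction of their direct merge to the heads contains $\theta(p_i,q_j)$. Heads are labelled, so Lemma 3 gives label score at least $n$. □

Call $p_i[k],q_j[k]$ a *revealing pair* if $k\le2$ and $(i,j)$ is both armed and good.

**Lemma 5.** *Let $x,y$ be mergeable states of an automaton hosting $E(H)$, with $H$ orderly. Suppose that both are forks, or that one is a state of $E(H)$ that is not a fork. Then they form a link, or they form a revealing pair, or their state score is less than $4W$.*

**Proof.** A state of $E(H)$ that is not a fork roots a pendant path with at most $3W+B<4W$ states, so Lemma 1 applies.

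Let then $x=u[k]$ and $y=v[k']$ be forks. If $k<k'$, the string $a^{d+4-k'}$ leads them to different labels, and the case $k>k'$ is symmetric. Hence $k=k'$ and $u\ne v$. Following the spines shows that $u$ and $v$ do not clash.

Suppose that $\pi(u)=\pi(v)$. For $k=0$ we have a link. For $k\ge1$, one of $u,v$ consists only of ports. Its fork at position $k$ roots a pendant tree with at most one tail, and so with at most $3W+B$ states. Lemma 1 applies again.

Suppose that $\pi(u)\ne\pi(v)$. If $\{u,v\}=\{p_i,q_j\}$ with $(i,j)$ armed and $k\le2$, the pair is revealing by Lemma 4. Otherwise, let $Z\subseteq\Gamma^*$ consist of the strings that can be read from both $u$ and $v$ and do not begin with a letter smaller than $k-2$. We claim that $|Z|\le3d+3$ and that the $2|Z|$ states $\pi(u\cdot w),\pi(v\cdot w)$, for $w\in Z$, are distinct. There are three cases.

- If $u,v$ are not selectors, apply Lemma 3(3) to $\pi(u),\pi(v)$.
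- If they are selectors and $k\ge3$, every nonempty string of $Z$ begins with $1$. Apply Lemma 3(3) to $p_i^1,q_j^1$.
- If they are selectors and $(i,j)$ is not armed, one of $p_i\cdot1,q_j\cdot1$ has no transitions. Every string of $Z$ other than $\lambda$ and $1$ therefore begins with $0$. Apply Lemma 3(3) to $p_i^0,q_j^0$.

A string over $\Sigma$ that can be read from both $x$ and $y$ ends in corresponding positions of the blocks of $u\cdot w$ and $v\cdot w$, for some $w\in Z$. By the claim, the pairs of states so obtained are disjoint. They are closed under common transitions, so they are the nontrivial classes of $\theta(x,y)$.

For each $w$ the two keys differ, so there are at most $m+1$ pairs on the spines and $2\kappa$ on the tails. The state score is therefore at most $(3d+3)B<W$. □

## 5. Samples and running time

### 5.1. The samples

Our target language is
$$L=(aa)^*\ \cup\ a^*b\ \cup\ (aa)^*ba\Sigma^*.\tag{5}$$
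Its minimal DFA has six states, reached by $\lambda$, $a$, $b$, $ab$, $ba$ and $bb$.

Fix a finite sample $C$ of $L$ and an even integer $t$ larger than the lengths of its strings. Put $e_1=a^tb$ and $e_0=a^{t+1}b$. Let $S$ be the sample of $L$ whose strings are those of $C$ together with
$$\{a^i:i\le t+2\}\ \cup\ \{a^ib:i\le t+1\}\ \cup\ e_1aY_1\ \cup\ e_0aY_0\ \cup\ \{e_0,e_1\}\,b\,\Sigma^{\le D},\tag{6}$$
where $D$ is fixed below. By (5), the strings of $e_1aY_1$ are labelled $1$, and those of the last two sets are labelled $0$.

The *frame* is the set of states of the PTA that have neither $e_0$ nor $e_1$ as a prefix. Its size $R$ depends only on $C$ and $t$. We call $\lambda,a,\dots,a^{t+1}$ the *axis states*. Every other state of the frame roots a pendant tree inside the frame.

Set $W=(3d+3)B+R+1$. Let $D$ be the least integer such that
$$M:=2^D-1>R+|E(T)|.$$
The complete binary trees rooted at $e_0b$ and $e_1b$ have $2M+1$ states each.

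For fixed $C$, we have $n\le N=O(ns^6)$, and the strings of $S$ have length $O(s^4)$. The sample can be written in time $n\,s^{O(1)}$.

### 5.2. The first three merges

**Lemma 6.** *Suppose that all merges so far have involved only states outside the frame. Then every mergeable pair of axis states has state score at most $R$.*

**Proof.** The labels force the two exponents to have the same parity. Take the states outside the frame, which are closed under transitions, and complete their transitions with a sink. Add two states $x_0,x_1$ exchanged by $a$. Give $x_0$ the $b$-successor of $a^t$, and give $x_1$ that of $a^{t+1}$.

Map each string $w$ of the frame to $x_0\cdot w$, and every other state to itself. This map commutes with transitions, identifies the two axis states, and is injective outside the frame. We conclude as in Lemma 1. □

For a stage $H$, let $A(H)$ consist of the frame, $E(H)$, a state $o$ labelled $1$, and a *sink* labelled $0$ that loops on both letters. The $b$-transitions of $a^t$ and $a^{t+1}$ enter $o$. From $o$, the letter $a$ leads to the initial state of $E(H)$, and $b$ leads to the sink. Thus $A(H)$ hosts $E(H)$.

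**Lemma 7.** *For every evidence score, every run of EDSM on $S$ reaches $A(T)$ after three merges.*

**Proof.** *First merge.* The states $e_0,e_1$ are mergeable because $Y_0$ and $Y_1$ are disjoint. Their label score is $2M+2$.

Every state other than these two and the axis states roots a pendant tree of size at most $2M+1$. Two axis states score at most $R$. An axis state cannot be merged with $e_0$ or $e_1$, because its $b$-successor is labelled $1$ and theirs are labelled $0$.

So EDSM merges $e_0$ and $e_1$ into a state $o$. Below $o\cdot a$ there is now a copy of $E(T)$. The state $\rho=o\cdot b$ roots a complete binary tree $J$ with $2M+1$ states, all labelled $0$.

*Merges not contained in $J$.* In this automaton, and in any obtained from it by replacing $J$ with a quotient $J'$, every mergeable pair not contained in $J'$ scores less than $M$. Indeed, Lemma 1 covers pairs with a state in $E(T)$ or in the frame off the axis, and Lemma 6 covers two axis states. The state $o$ is separated from the axis states by $b$, and from $J'$ by its label. A state of $J'$ is separated from the axis states by $b$ unless it has no transitions, in which case Lemma 1 bounds the score by $1$.

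*Second merge.* The pair $\rho\cdot a,\rho\cdot b$ has score $M$. Deeper states of $J$ root pendant trees of size less than $M$. So EDSM merges two of $\rho,\rho\cdot a,\rho\cdot b$. By Lemma 1, the resulting quotient $J'$ has at least $M+1$ states.

*Third merge.* A congruence joining all three of these states collapses $J$ to one state, by induction on depth. They are therefore not yet all joined, and joining them has score $|J'|-1\ge M$. The merge chosen by EDSM must then lie in $J'$ and remove $|J'|-1$ states. It turns $J'$ into the sink. □

### 5.3. The case of EDSM

**Lemma 8.** *Suppose that $n\ge4W$ and that a good pair exists. For every evidence score, every run of EDSM on $S$ merges $p_i[k]$ with $q_j[k]$ for some $k\le2$ and some good $(i,j)$.*

**Proof.** Let $H$ be orderly. We first show that every mergeable pair of $A(H)$ with score at least $4W$ is a link or a revealing pair.

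By Lemmas 1 and 5, each state of such a pair is of one of four kinds: an axis state, $o$, the sink, or a fork. States of different kinds are not mergeable:

- The state $o$ has label $1$, while the sink and the forks have label $0$.
- A power of $a$ leads from a fork to label $1$, which separates it from the sink.
- The letter $b$ separates the axis states from $o$ and from the sink.
- An axis state and its $a$-successor have different labels, while a fork and its $a$-successor both have label $0$.

Two axis states score at most $R<W$, by Lemma 6. So both states are forks, and Lemma 5 gives the assertion.

By Lemma 7 the run reaches $A(T)$, and $T$ is orderly. Consider its next step from $A(H)$, for any orderly $H$.

If there is a heavy link, then no light states have been identified, so no pair is armed. Heavy links score at least $6W$, and all other pairs score less than $5W$. EDSM merges a heavy link, and the new stage is orderly.

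If there are links but all are light, the best score is at least $4W$. EDSM merges either a revealing pair or a light link. In the latter case the new stage is orderly.

If there are no links, then $H=G$. Lemma 4 provides a pair with score at least $n\ge4W$, so EDSM merges a revealing pair.

Each link reduces the number of states of the stage, so a revealing pair is eventually merged. □

**Theorem 9.** *Assume SETH. Fix $\varepsilon>0$, an evidence score, and a finite sample $C$ of the language $L$ in (5). The prediction problem for EDSM cannot be solved in time $O(N^{3-\varepsilon})$, even on short inputs whose sample is a sample of $L$ containing $C$.*

**Proof.** We may assume $\varepsilon<1$. Given an instance of 3-OV, build the sample $S$. For each $i$, take the $s$ strings that lead in $A(T)$, through $e_1a$, to the positions of the third signature field on the spine of $p_i$. These are the test strings. There are $ns\le N$ of them, of length $O(s^4)$. For large $n$, the input is short and $n\ge4W$.

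Solve the prediction problem. For each $i$, read the $s$ answers as the binary expansion of a number $j(i)-1$. Check directly whether $(i,j(i))$ is good, in time $O(nd)$. Accept if one of these $n$ checks succeeds.

Acceptance implies that a good pair exists. Conversely, suppose that one exists. By Lemma 8, the run with which the answers agree merges $p_i[k]$ and $q_j[k]$ for some good $(i,j)$. This identifies the rest of their spines. The test strings of $i$ then reach states labelled with the bits of $j-1$, and later merges preserve these labels. So $j(i)=j$, and the check succeeds.

The total time is
$$n\,s^{O(1)}+O\big((ns^6)^{3-\varepsilon}\big)+O(n^2s^2)=O(n^{3-\varepsilon/2}),$$
which contradicts SETH by Section 2.3. □

In particular, $C$ may be a characteristic sample of $L$ for RPNI [1]. Then RPNI returns the six-state target on every one of these hard samples.

The first three merges also have an unconditional consequence.

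**Corollary 10.** *For every evidence score and every finite sample $C$ of $L$, there are arbitrarily large samples of $L$ containing $C$ such that every DFA agreeing with the labels of an output of EDSM has $\Omega(N/\log^6N)$ states.*

**Proof.** By Lemma 7, every output on $S$ is a quotient of $A(T)$. In $A(T)$ the $n$ heads $p_i[0]$ are reachable, and any two are led to different labels by a power of $a$. Finally, $N=O(n\log^6n)$. □

This confirms the conclusion of [5, Section 5.8] that EDSM does not identify DFAs in the limit. We have not used the argument given there, which does not account for the correct merge of $\lambda$ and $a^3$ folding the same long tail as the incorrect one.

### 5.4. Data-independent algorithms

In RPNI and in the framework of [12], only the root of an unprocessed subtree is tested against the consolidated states. For strings of length at most $\ell$, the usual count bounds the cost of RPNI by $O(N^2\ell^2)$. Each root is tested at most $N$ times, a test costs $O(\ell)$ per sample string passing through that root, and each of the at most $N$ strings meets $O(\ell)$ roots during the run.

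Vilar's data-independent algorithms may also merge states that have already taken part in merges. Under SETH, this freedom can raise the exponent on short inputs from two to three.

**Theorem 11.** *There is a sequence $P$, containing all pairs of strings over $\{a,b\}$, whose data-independent algorithm can be run on short inputs in time $O(N^3\log^5N)$. Under SETH, its prediction problem on short inputs cannot be solved in time $O(N^{3-\varepsilon})$ for any $\varepsilon>0$.*

**Proof.** *The sequence.* For $s\ge2$, let $T_s$ be the tree of Section 4.2 when the conditions on the vectors in (2) and (4) are dropped. The tree $T$ of every instance with $n=2^s$ is obtained from $T_s$ by deleting ports. For a state $v$ of $T_s$, let $w_v$ be $a^{s^5}b$ followed by the string leading to $v[0]$ in $E(T_s)$.

The list $\Lambda_s$ contains first the pairs $(w_v,w_{\pi(v)})$ for all ports $v$, and then all pairs $(w_{p_i},w_{q_j})$. The list $\Delta_s$ contains all pairs of strings of length at most $s^5$, sorted by first and then by second component in length-lexicographic order. Let $P$ be the concatenation $\Delta_2,\Lambda_2,\Delta_3,\Lambda_3,\dots$

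*Upper bound.* Maintain mergeability by Theorem 2. On a short input, every state is reached by a string of length at most $\log^5N$. The pair to be merged therefore occurs no later than $\Delta_{s^*}$, where $s^*=\max(2,\lceil\log N\rceil)$.

The first mergeable pair of a list $\Delta_s$ consists of the least access strings of its two states. It can be found in time $O(N^2)$ after a breadth-first search. The lists $\Lambda_s$ with $s<s^*$ contain $O(N^2)$ pairs in all, of length $O(\log^5N)$, and we scan them directly. Each round thus costs $O(N^2\log^5N)$.

*Lower bound.* Given an instance of 3-OV, take $W=(3d+3)B+1$. Label $a^i$ with $0$ for $i<s^5$ and with $1$ for $i=s^5$. Add the strings of $a^{s^5}bY_0$ with label $0$ and those of $a^{s^5}bY_1$ with label $1$. The PTA of this sample hosts $E(T)$.

Use the test strings of Theorem 9, with the prefix $a^{s^5}b$ in place of $e_1a$. All lengths are at most $s^5+O(s^4)$, and $2^ss^2\le N=O(ns^6)$. Hence $\log^5N\ge s^5+10s^4\log s$, and the input is short for large $s$.

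While merges stay inside the hosted automaton, the only readable strings occurring before $\Lambda_s$ are the $a^i$ with $i\le s^5$. No two of these are mergeable, since $a^{s^5-j}$ separates $a^i$ from $a^j$ for $i<j$. The string of a port absent from $T$ is unreadable in every stage.

The algorithm therefore merges each port of $T$ with its original, and arrives at an automaton hosting $E(G)$. By Lemma 4, $p_i[0]$ and $q_j[0]$ are now mergeable exactly when $(i,j)$ is good. If a good pair exists, the next merge is of this form. The decoding and the time bound in the proof of Theorem 9 apply unchanged. □

### 5.5. A fast run of the generic algorithm

A lower bound of this kind has to depend on the rule that chooses the merges. To see this, we process the tree from the leaves, as in the minimization of acyclic automata [16]. We make no claim about the convergence of this rule.

**Proposition 12.** *Given a PTA over $\{a,b\}$, some complete run of the generic algorithm can be computed in time $O(N\log N)$.*

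**Proof.** Process children before their parents. We maintain that the processed states are closed under transitions and that no two of them are mergeable. Describe a state by a triple consisting of its label and its two successors, any of which may be undefined.

The successors of the next state $x$ have been processed. So $x$ is mergeable with a processed state $y$ exactly when their triples agree wherever both are defined, and the merge then identifies nothing else. Merge $x$ into such a $y$ if there is one. Otherwise add $x$ to the processed states. The invariant is preserved, and at the end no two states are mergeable.

To find $y$, store each processed state in balanced search trees under the eight projections of its triple onto subsets of the coordinates. On the coordinates defined for $x$, there are at most eight compatible projections to look up. Each step needs $O(1)$ searches and updates, and redirects at most one transition. □

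## 6. Conclusions

A suitable data structure removes almost a factor $N$ from the direct implementation of EDSM, and under SETH no further polynomial saving is possible. The difficulty remains with two letters, short strings, a six-state target and any prescribed finite set of correct examples. Under the same hypothesis, a method that is polynomially faster in the worst case must sometimes classify test strings differently from every run of EDSM.

Several questions remain. Our implementation uses cubic space, and we do not know whether nearly cubic time is possible with much less. Theorem 9 concerns one target language, and it would be interesting to characterize the languages for which it holds. Finally, the construction relies on merges far from the root, so it gives no bound for Blue Fringe or for EDSM with a small window.
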